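\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\begin{document}

\begin{center}{\Large\textbf{When is a submatrix of an invariant ensemble a matrix model?}}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
{\bf
Foini and Kurchan argued that, at the level of large deviations, a finite $r\times r$ submatrix of an $N\times N$ matrix model again has a single-trace weight $e^{-\tr V}$. We study how large $r$ may be if a law of this form is to hold in total variation, with a completely arbitrary potential $V$. The setting is that of real symmetric invariant ensembles with bounded norm and Gaussian concentration. For $r\ge2$, the distance from the submatrix to the nearest matrix model is $|\Delta|\,r/N$, up to constant factors and an error $O((r/N)^{3/2})$, where $\Delta$ is an explicit function of four moments and of the variance of the trace. A single-trace description therefore always exists for $r=o(N)$. If $\Delta$ stays away from zero, as in the quartic model, none exists when $r$ is a small fixed fraction of $N$. Whatever the value of $\Delta$, such a description can exist at infinitely many small fractions only if the limiting spectral law is free Meixner.}

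\tableofcontents

\section{Introduction}

Suppose that a large real symmetric $N\times N$ matrix $M$ is drawn from a rotationally invariant ensemble, and that we are shown only its upper left $r\times r$ block $A$. The law $P_r$ of $A$ is again invariant. Is it a \emph{matrix model}? By this we mean a probability law with density $e^{-\tr V(A)}$ for some measurable $V:\R\to(-\infty,+\infty]$, so that the eigenvalues feel an external potential, the logarithmic repulsion, and nothing else.

The question comes from the work of Foini and Kurchan \cite{FK}. Through a mapping onto an annealed spherical spin glass they found, for finite $r$ and to leading exponential order,
\begin{equation}\label{FK}
P_r(A)\sim e^{-\frac N2\tr\widetilde W(A)},\qquad \widetilde W'=R^{-1},
\end{equation}
where $R$ is the R-transform of the spectrum of $M$. We ask how far the single-trace form can be improved, both in the size of the block and in accuracy.

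The potential has to be allowed to depend on $r$. For a Wishart matrix with $n\propto N$ degrees of freedom, for instance, (\ref{FK}) is the Wishart law with $n+r+1$ degrees of freedom instead of $n$, and the $\chi^2$ variable $N\tr A$ tells the two apart once $r\gg N^{1/3}$. We thus give the potential complete freedom and consider
\[
\cD(r)=\inf\{\TV(P_r,Q):\ Q\text{ is a matrix model of size }r\}.
\]

Let $m_k=N^{-1}\E\tr M^k$. An affine change of $M$ does not affect $\cD$, and we normalize $m_1=0$, $m_2=1$. Besides orthogonal invariance we assume that, for some constant $K$,
\begin{equation}\tag{H}
\|M\|\le K,\qquad \mathbb P\big(|F(M)-\E F(M)|>x\big)\le2e^{-Nx^2/K^2}
\end{equation}
for all $x>0$ and every $F$ that is 1-Lipschitz in the Hilbert--Schmidt norm. This covers the quenched case of any fixed bounded spectrum with Haar eigenvectors. It also covers the annealed cases of a uniformly convex potential and of Wishart matrices, once an exponentially rare event is discarded \cite[Section 4.4]{AGZ}. The relevant parameter is
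\begin{equation}\label{Delta}
\Delta=\Delta_0-\tfrac12\Var(\tr M),\qquad \Delta_0=m_4-m_3^2-1 .
\end{equation}

\begin{theorem}\label{T1}
Under (H) there are $c,C>0$, depending only on $K$, such that for all $2\le r\le N$
\[
c\,|\Delta|\,\frac rN-C\Big(\frac rN\Big)^{3/2}\ \le\ \cD(r)\ \le\ |\Delta|\,\frac rN+C\Big(\frac rN\Big)^{3/2}.
\]
\end{theorem}

The upper bound extends the single-trace form to all $r=o(N)$, with a potential that near the origin is an $O(r/N)$ correction of $\widetilde W$. The lower bound shows that, when $\Delta$ stays away from zero, neither the range nor the rate can be improved, however irregular the potential.

Our second result does not require $\Delta\neq0$. A law of mean zero and variance one is called \emph{free Meixner} \cite{BB} if, for some real $b_1,b_2$,
\begin{equation}\label{Meixner}
R(\omega)=\omega\,\big[1+b_1R(\omega)+b_2R(\omega)^2\big].
\end{equation}
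This two-parameter family contains the limiting spectra of the Gaussian, Wishart and Jacobi ensembles.

\begin{theorem}\label{T2}
There is $\alpha_0=\alpha_0(K)>0$ with the following property. Let a sequence of normalized invariant ensembles satisfy (H) with the same $K$, and let their mean spectral laws converge to $\mu$. If $\cD(\lfloor\alpha N\rfloor)\to0$ as $N\to\infty$ for infinitely many $\alpha\in(0,\alpha_0]$, then $\mu$ is free Meixner.
\end{theorem}

Submatrices of invariant ensembles have been approached from several sides. Their Laplace transforms are spherical integrals, whose leading exponential order is known for rank one \cite{GM} and up to rank $o(N)$ \cite{HK}. That precision does not control total variation. For general spectra, Gaussian limits are known at fixed $r$ \cite{Cu}, and Meckes and Meckes obtained Wasserstein bounds that are effective for $r\ll N^{1/4}$ \cite{MM}. For Wishart matrices, whose density is explicit, the Gaussian approximation holds in total variation exactly when $r\ll N^{1/3}$ \cite{JL,BDER}, and corrections for larger $r$ are given in \cite{CW}. That integrating out rows produces multi-trace terms is familiar from the matrix renormalization group \cite{BZ,HINS}. The closest rigorous work is that of Figalli and Guionnet \cite{FG}, who describe the eigenvalues of perturbative multi-matrix models, and of polynomials close to a Gaussian matrix, as log-gases with an additional smooth interaction. We know of no earlier total variation approximation for general spectra over the whole range $r=o(N)$, and of no lower bound valid against all potentials.

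Several of our tools have precedents. Integration by parts on the orthogonal group and weighted norms on noncommutative series are used in \cite{CGM,GS,FG}. Large $N$ conditional expectations are studied in \cite{Je}, and the Fisher information of a submatrix in \cite{ST}. The small changes of variables and the covariance calculation of Section \ref{S3} go back to Johansson \cite{Jo}.

The paper has two parts. In Section \ref{S2} we compute the effective action of the submatrix, including its terms of constant order. In Section \ref{S3} we show that no choice of potential can imitate its double-trace part, prove the two theorems, and apply them to some examples.

\section{The effective action of a submatrix}\label{S2}

We write $\alpha=r/N$. Constants $c,C$ depend only on $K$. We assume $\alpha\le\alpha_0$, where $\alpha_0(K)$ is small enough, so that $N\ge1/\alpha_0$ is large. For $\alpha>\alpha_0$, Theorem \ref{T1} holds trivially after increasing $C$. A variable $Z$ is sub-Gaussian of scale $\sigma$ if $\mathbb P(|Z|>x\sigma)\le2e^{-x^2}$, and sub-exponential if the bound is $2e^{-x}$. Gradients and Lipschitz constants refer to the Hilbert--Schmidt norm.

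\subsection{Words and their norms}

Split the powers of $M$ into blocks, the first of size $r\times r$:
\[
M^k=\begin{pmatrix}A_k&B_k^T\\B_k&D_k\end{pmatrix},\qquad X_k=A_k-m_k,\qquad X_1=A,
\]
and put
\[
\Gamma_{jk}=B_j^TB_k=X_{j+k}+m_{j+k}-(X_j+m_j)(X_k+m_k).
\]
We also regard the $X_k$ as noncommuting letters, with weights
\[
d_1=\delta=\frac1{2\cdot10^5K^3},\qquad d_k=\frac{(2K)^k}{2000K^2}\quad(k\ge2).
\]
A word $w=X_{k_1}\cdots X_{k_\ell}$ of length $\ell=\ell(w)$ has norm $|w|_s=s^\ell d_{k_1}\cdots d_{k_\ell}$, for $1\le s\le8$. The series $\sum z_ww$ with finite norm $\sum|z_w||w|_s$ form a Banach algebra $\cA_s$. The weights are chosen so that
\begin{equation}\label{weights}
|\Gamma_{11}-1|_8\le\tfrac1{20},\qquad |\Gamma_{jk}|_8\le6(2K)^{j+k}\le Cd_jd_k,\qquad
|A\Gamma_{11}^{-1}\Gamma_{1k}|_s\le\tfrac14|X_k|_s\quad(k\ge2).
\end{equation}

To evaluate series on matrices we need a cutoff. The matrix $X_k$ has mean zero and is $kK^{k-1}$-Lipschitz in $M$. Applying (H) to its quadratic form on a net of $9^r$ unit vectors gives $\E\|X_k\|\le CkK^k\sqrt\alpha$. Hence $\zeta=\sup_k\|X_k\|/d_k$, which is $C$-Lipschitz, has mean at most $C\sqrt\alpha$. It is therefore sub-Gaussian of scale $C\sqrt\alpha$, and $\mathbb P(\zeta\ge1/4)\le2e^{-cN}$.

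Let $\chi$ equal $1$ for $\zeta\le1/4$ and $0$ for $\zeta\ge1/2$, and be linear in $\zeta$ in between. We denote by $\langle\cdot\rangle$ the average over the ensemble reweighted by $\chi^2/\E\chi^2$. The reweighting costs $Ce^{-cN}$ in total variation. After it, $\|A\|\le\delta/2$ and $\|w\|\le|w|_1$ for every series $w$.

Let $\Lambda$ be the spectrum of $M$, and let $\E'$ be the conditional expectation given $(A,\Lambda)$ in the reweighted ensemble. Put
\[
\tau(w)=N^{-1}\langle\tr w\rangle,\qquad \xi(w)=\tr w-\langle\tr w\rangle,\qquad \xi_j=\xi(A^j),\qquad \eta_k=\tr M^k-\langle\tr M^k\rangle .
\]
Then $|\tau(w)|\le\alpha|w|_1$. Changing one letter at a time shows that a word is Lipschitz on $\{\zeta\le1\}$ with constant $C\ell|w|_1\le C|w|_2$. By Lipschitz extension and (H),
\begin{equation}\label{conc}
\xi(w)\text{ and }\eta_k\text{ are sub-Gaussian, of scales }C\sqrt\alpha\,|w|_2\text{ and }Cd_k .
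\end{equation}

We shall also meet \emph{mixed series} $\sum z_{\theta,v}\,\theta v$. Here $v$ is a word and $\theta$ is one of the scalar \emph{symbols} $1$, $\eta_k$, or $\xi(u)$ with $u$ a word. These symbols have weights $|\theta|_s=1$, $|X_k|_s$ and $|u|_s$ respectively, and the norm of the series is $\sum|z_{\theta,v}||\theta|_s|v|_s$. By (\ref{conc}), the operator norm of a mixed series $\Sigma$ is sub-Gaussian of scale $C|\Sigma|_2$.

For a random $r\times r$ matrix, $Z=O(\epsilon)$ will mean $\langle r^{-1}\|Z\|_\HS^2\rangle\le C\epsilon^2$. For a random scalar it will mean $\langle Z^2\rangle\le C\epsilon^2$.

\subsection{Integration by parts at fixed spectrum}

Define three linear maps on series without constant term by
\begin{align}
\cB(X_kw)&=\Gamma_{1k}w,\nonumber\\
\cL(X_kw)&=(1-\alpha)X_kw-\sum_{w=uX_jv}\tau(u\Gamma_{jk})\,v,\nonumber\\
\cE(X_kw)&=\big(\xi(X_k)-\eta_k\big)w-\sum_{w=uX_jv}\big[\xi(u\Gamma_{jk})\,v+u^T\Gamma_{kj}v\big].\label{Edef}
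\end{align}
The sums run over the letters of the word $w$, and $u^T$ is the reversed word. The values of $\cE$ are mixed series. Let $\bar\tau$ act on mixed series by $\theta v\mapsto\tau(v)\theta$. For $s=4,8$ and $i\ge0$, (\ref{weights}) gives
\begin{equation}\label{bounds}
|\cL p-p|_s\le C\alpha|p|_s,\qquad |\cE p|_{s/2}\le C|p|_s,\qquad |\bar\tau(A^i\cE p)|_4\le C\alpha|A^ip|_4 .
\end{equation}
Indeed, when $p$ is a word, the term indexed by $(u,j,v)$ obeys these bounds with an extra factor $s^{-\ell(u)}$, $2^{-\ell(p)}$ and $4^{-\ell(v)}$ respectively, and these factors have bounded sums.

\begin{lemma}\label{ibp}
Let $p\in\cA_4$ have no constant term.

(i) If $\cB p=1$, the reweighted law of $A$ given $\Lambda$ has a weakly differentiable density $\rho_\Lambda$, and $-2\nabla\log\rho_\Lambda$ is the symmetric part of $\E'[N\cL p+\cE p]+O(e^{-cN}|p|_4)$.

(ii) If $\cB p=0$, then $\E'[N\cL p+\cE p]=O(e^{-cN}|p|_4)$, and $\E'[\theta\,\cL p]=O(|\theta|_4|p|_4/N)$ for every symbol $\theta$.
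\end{lemma}

\begin{proof}
For an $(N-r)\times r$ matrix $Y$, the rotation generated by $\left(\begin{smallmatrix}0&-Y^T\\Y&0\end{smallmatrix}\right)$ fixes $\Lambda$ and acts by
\[
\partial_YX_j=B_j^TY+Y^TB_j,\qquad \partial_YB_k=D_kY-YA_k .
\]
Rotations preserve the original ensemble. So for a field $Y=Y(M)$ and a Lipschitz function $G$ we have $\E[\partial_YG+G\dv Y]=0$, where $\dv Y$ is the trace of the linear map $Z\mapsto\partial_ZY$.

To the word $X_kw$ associate the field $Y=B_kwH$, where $H$ is any fixed $r\times r$ matrix. Then
\[
\partial_ZY=(D_kZ-ZA_k)wH+\sum_{w=uX_jv}B_ku\,(B_j^TZ+Z^TB_j)\,vH .
\]
The maps $Z\mapsto PZQ$ and $Z\mapsto PZ^TQ$ have traces $\tr P\tr Q$ and $\tr P^TQ$. Since $\tr D_k=\tr M^k-\tr A_k$, we find that $-\dv Y$ is the trace of $H$ times
\[
(N-r)X_kw+(\tr X_k-\tr M^k+Nm_k)\,w-\sum_{w=uX_jv}\big[\tr(u\Gamma_{jk})\,v+u^T\Gamma_{kj}v\big].
\]
The averages of $\tr X_k$ and of $\tr M^k-Nm_k$ vanish before the reweighting, and are at most $Cd_ke^{-cN}$ after it. Up to this error the last display is $(N\cL+\cE)(X_kw)$.

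Extend the construction linearly to $p$. The series can be differentiated term by term on $\{\zeta<1\}$, and
\[
\partial_YA=(\cB p)H+H^T(\cB p)^T,\qquad \|Y\|_\HS\le C|p|_1\|H\|_\HS .
\]
By the second relation, a Lipschitz function $G$ has $\partial_YG=\tr(Z_GH)$ with $\|Z_G\|_\HS\le C|p|_1\,\mathrm{Lip}(G)$. Choosing $G=\chi^2\theta F(A,\Lambda)$ gives
\[
\langle\theta\,\partial_YF\rangle=\Big\langle F\,\tr\Big\{\big[\theta\,(N\cL p+\cE p-2Z_\chi/\chi)-Z_\theta\big]H\Big\}\Big\rangle ,
\]
again up to the exponentially small centering term.

Since $Z_\chi$ vanishes for $\zeta<1/4$, we have $\langle\|Z_\chi/\chi\|_\HS^2\rangle\le2\E\|Z_\chi\|_\HS^2\le Ce^{-cN}|p|_1^2$. Moreover $|\theta|\le CN|\theta|_4$, and both $Z_\theta$ and $\theta\,\cE p$ are $O(|\theta|_4|p|_4)$. If $\cB p=0$, the left side vanishes for all $F$ and $H$, which proves (ii). If $\cB p=1$, take $\theta=1$ and $H$ symmetric, so that $\partial_YF=2\tr(H\nabla_AF)$. The identity then says that the distributional gradient of the conditional law is that law times a square integrable function. This proves (i).
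\end{proof}

\subsection{Eliminating the higher powers}

Part (i) applies to $p_0=A\Gamma_{11}^{-1}$, but the resulting formula involves all the $X_k$. Part (ii) lets us trade them for functions of $A$.

A word that is not a power of $A$ is uniquely of the form $n=A^iX_kv$ with $k\ge2$. Set
\[
p_n=(X_k-A\Gamma_{11}^{-1}\Gamma_{1k})\,v,\qquad Jn=A^i\cL p_n,\qquad \cF n=A^i\cE p_n ,
\]
and note that $\cB p_n=0$. On powers of $A$, including $1$, set $Jn=n$ and $\cF n=0$. By (\ref{weights}) and (\ref{bounds}), $J-1$ has norm at most $\frac14+C\alpha\le\frac12$ on $\cA_4$ and on $\cA_8$, so $J$ is invertible. Let $\Pi$ discard all words that are not powers of $A$, and put $\pi=\Pi J^{-1}$.

For any $w$, the difference $w-\pi w$ is a linear combination of the series $A^i\cL p_n$, with the coefficients of $J^{-1}w$. Since $A^i$ can be taken out of $\E'$, Lemma \ref{ibp}(ii) gives
\begin{align}
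\E'w&=\pi w-N^{-1}\E'[\cF J^{-1}w]+O(e^{-cN}|w|_4),\label{r1}\\
\E'[\theta w]&=\E'[\theta]\,\pi w+O(|\theta|_4|w|_4/N).\label{r2}
\end{align}

It remains to find $\E'\xi(u)$. Take the trace of (\ref{r1}) with $w=u$. In each term $\theta v$ of $\cF J^{-1}u$, replace $N^{-1}\tr v$ by $\tau(v)$. By (\ref{conc}) the total cost is $O(|\cF J^{-1}u|_2/N)=O(|u|_4/N)$. Separating the three kinds of symbols, write
\[
\bar\tau\cF J^{-1}u=\text{const}+\eta(u)+\xi(\cT u),
\]
where $\eta(u)$ is a linear combination of the $\eta_k$. By (\ref{bounds}), both $\eta(u)$ and $\cT u$ have $|\cdot|_4$-norm at most $C\alpha|u|_4$. Subtracting averages gives $\E'\xi(u+\cT u)=\xi(\pi u)-\eta(u)+O(|u|_4/N)$. The operator $1+\cT$ is invertible, so
\begin{equation}\label{r3}
\E'\xi(u)=\xi(\pi u^*)-\eta(u^*)+O(|u|_4/N),\qquad u^*=(1+\cT)^{-1}u .
\end{equation}

\subsection{Single-trace and double-trace terms}

The three rules (\ref{r1})--(\ref{r3}) lead to the result of this first part.

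\begin{proposition}\label{action}
There are a deterministic power series $W$, real numbers $\kappa_{jk}$, and centered functions $a_k$ of $\Lambda$ such that
\begin{equation}\label{score}
-\nabla\log\rho_\Lambda=\frac N2W'(A)+\sum_{k\ge1}\Big(a_k+\sum_{j\ge1}\kappa_{jk}\xi_j\Big)\nabla\xi_k+O(1/N),
\end{equation}
where $\nabla\xi_k=kA^{k-1}$. They have the following properties.
\begin{itemize}
\item $|W'|_4\le C$ and $\sum|\kappa_{jk}|(4\delta)^{j+k}\le C$, and $\|a\|:=\sum|a_k|(4\delta)^k$ is sub-Gaussian of scale $C$.
\item On $[-\delta,\delta]$ we have $|W''-1|\le\frac14$ and $|W'(x)-x|\le C(\alpha+x^2)$.
\item $a_1=-\frac12\eta_1+O(\alpha)$ and $\kappa_{11}=\frac12\Delta_0+O(\alpha)$.
\end{itemize}
\end{proposition}

\begin{proof}
By Lemma \ref{ibp}(i) and (\ref{r1}), $-2\nabla\log\rho_\Lambda$ is the symmetric part of
\[
N\pi\cL p_0+\E'\Sigma+O(e^{-cN}),\qquad \Sigma=\cE p_0-\cF J^{-1}\cL p_0 .
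\]
As $p_0\in\cA_8$, we have $|\Sigma|_4\le C$. Apply (\ref{r2}) and (\ref{r3}) to each term of $\Sigma$. The terms with $\theta=1$ give a deterministic series $w_1(A)$ with $|w_1|_4\le C$, and we set $W'=\pi\cL p_0+w_1/N$. The remaining terms give the sum in (\ref{score}), with the stated bounds.

Next, $\pi A=A$, the norm of $\pi$ is at most $2$, and $|p_0-A|_8\le8\delta/19$. So $|\pi\cL p_0-A|_8\le\delta$, and the derivative of this series is at most $1/8$ on $[-\delta,\delta]$. This gives the bound on $W''$.

For the remaining claims we may replace $\cL$ by the identity and $u^*$ by $u$, and drop $\eta(u^*)$ and $w_1/N$. Each of these changes is of order $\alpha$ in the norms above. Call the resulting operators $J_0$ and $\pi_0$. The map $1-J_0$ kills powers of $A$ and sends $A^iX_kv$ to $A^{i+1}\Gamma_{11}^{-1}\Gamma_{1k}v$. Thus it never shortens a word, and all words in its range begin with $A$. Summing the Neumann series,
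\begin{equation}\label{pi0}
\pi_0w=O(x^{\ell(w)}),\qquad \pi_0X_k=m_{k+1}x+O(x^2),\qquad \pi_0p_0=x+O(x^2).
\end{equation}
The last relation gives the bound on $W'$.

The coefficients $a_1$ and $\kappa_{11}$ multiply the identity matrix, so they come from the terms $\theta v$ of $\Sigma$ with $v$ empty. There are none in $\cF J_0^{-1}p_0$, because all words of $J_0^{-1}p_0$ begin with $A$. To find those in $\cE p_0$, insert $p_0=A(1-X_2+A^2+X_2^2+\cdots)$ into (\ref{Edef}). By (\ref{pi0}), symbols $\xi(u)$ with $\ell(u)\ge2$ do not contribute to $a_1$ or $\kappa_{11}$. Modulo such symbols, the random terms with $v$ empty are
\[
-\eta_1+\xi(A)+\xi(\Gamma_{21})-\xi(A\Gamma_{11})-\xi(X_2\Gamma_{21})\ \equiv\ -\eta_1+\xi(X_3-m_3X_2-A).
\]
By (\ref{pi0}) they contribute $-\eta_1+(m_4-m_3^2-1)\xi_1$ to $-2\nabla\log\rho_\Lambda$, as claimed.
\end{proof}

\subsection{The potential and the R-transform}

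Let us check that $W$ is a correction of the potential in (\ref{FK}). Let $\mu_N$ be the mean spectral law of $M$, and $R$ its R-transform. For small real $x$ put $\beta=R^{-1}(x)$. By the definition of $R$,
\[
\mu_x(d\lambda)=\frac{\mu_N(d\lambda)}{1-\beta(\lambda-x)}
\]
is a probability measure of mean $x$. It satisfies $\mu_x(f)-\mu_N(f)=\beta\Cov_{\mu_x}(\lambda,f)$.

Substitute for each letter $X_k$ the number $\mu_x(\lambda^k)-m_k$, whose modulus is at most $d_k$ when $x$ is small. Then $A=x$ and $X_k=\beta\Gamma_{1k}$, so every $p_n$ vanishes while $p_0=\beta$. Hence $\pi_0p_0(x)=\beta$. In other words $W'=R^{-1}+O(\alpha)$, on a neighbourhood of the origin that depends only on $K$.

\section{The distance to matrix models}\label{S3}

We use the following consequences of the Bakry--\'Emery criterion and of the inequalities of Pinsker and Talagrand \cite{BGL}. Let $q'$ be a density on a convex set with $-\nabla^2\log q'\ge\lambda\ge N/4$. Then $\Var_{q'}G\le\lambda^{-1}\E_{q'}\|\nabla G\|_\HS^2$, and centered 1-Lipschitz functions are sub-Gaussian of scale $C/\sqrt N$. For any density $\rho'$ on that set,
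\begin{equation}\label{LC}
\TV(\rho',q')\le\sqrt{I/N},\qquad \mathcal W(\rho',q')\le4\sqrt I/N,\qquad I=\int\|\nabla\log(\rho'/q')\|_\HS^2\,\rho' ,
\end{equation}
where $\mathcal W$ is the quadratic Wasserstein distance.

\subsection{The leading correction}

Our reference matrix model is
\[
q(A)\propto e^{-\frac N2\tr W(A)}\,\mathbf 1_{\|A\|\le\delta},
\]
for which $\lambda=3N/8$. Let $\rho=\langle\rho_\Lambda\rangle$ be the reweighted law of $A$, and let $q_G\propto e^{-N\tr A^2/4}$ be the Gaussian ensemble. Recall that $\|A\|$ is sub-Gaussian of scale $C\sqrt\alpha$. Proposition \ref{action} then gives $\nabla\log(\rho_\Lambda/q)=O(1)$ and $\nabla\log(\rho_\Lambda/q_G)=O(N\alpha)$, so that
\begin{equation}\label{W2}
\mathcal W(\rho,q)\le C\sqrt r/N,\qquad \mathcal W(q,q_G)\le C\alpha\sqrt r .
\end{equation}
Put $t_j=\tr A^j-\E_q\tr A^j$. The first bound implies
\begin{equation}\label{qfacts}
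\E_q\tr A^2\le Cr\alpha,\qquad q(\|A\|>2\delta/3)\le C/N,\qquad |\xi_1-t_1|\le C\alpha .
\end{equation}

We need one more estimate. If $f(0)=f'(0)=0$ and $|f''|\le C$, then $\tr f(A)$ minus its mean is sub-exponential of scale $C\alpha$, under both $\rho$ and $q$. To see this, write $f$ as a difference of two functions $h$ with $x^2\le h\le Cx^2$ and $|h'|\le C|x|$. Then $\sqrt{\tr h(A)}$ is $C$-Lipschitz and has mean at most $C\sqrt{r\alpha}$. Its square therefore fluctuates on the scale $C(\sqrt{r\alpha/N}+1/N)\le C\alpha$.

In particular $\sum_{j\ge2}\kappa_{j1}\xi_j=O(\alpha)$. In (\ref{score}), the terms $\kappa_{jk}\xi_j\nabla\xi_k$ with $k\ge2$ and the terms $a_k\nabla\xi_k$ with $k\ge3$ also sum to $O(\alpha)$, since each contains two factors of order $\sqrt\alpha$. What remains is
\[
\nabla\log\frac{\rho_\Lambda}{q\,e^{U}}=O(\alpha),\qquad U=\tfrac12\eta_1t_1-a_2t_2-\tfrac14\Delta_0t_1^2 .
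\]

Let $\Theta=1+|\eta_1|+|a_2|$, and suppose first that $\Theta\le\alpha^{-1/2}$. The Hessian of $U$ then has norm at most $C(r+\sqrt N)\le N/8$, and (\ref{LC}) applies. Replacing $\rho_\Lambda$ by $qe^U/\E_qe^U$ on this event thus costs on average at most $C\sqrt{r\alpha^2/N}=C\alpha^{3/2}$ in total variation.

Under $q$, the variable $t_1$ is sub-Gaussian of scale $C\sqrt\alpha$, and $t_2$ is sub-exponential of scale $C\alpha$. So $\E_qe^{2|U|}\le C$ and $\|U\|_{L^6(q)}\le C\Theta\sqrt\alpha$. Expanding the exponential to second order gives
\[
\frac{e^U}{\E_qe^U}=1+\tfrac12\eta_1t_1-a_2t_2+\big(\tfrac18\eta_1^2-\tfrac14\Delta_0\big)\big(t_1^2-\E_qt_1^2\big),
\]
with an error at most $C\Theta^3\alpha^{3/2}$ in $L^1(q)$. If instead $\Theta>\alpha^{-1/2}$, both the right side and $\rho_\Lambda/q$ have $L^1(q)$ norm at most $C\Theta^3\alpha^{3/2}$.

Now average over $\Lambda$. The terms linear in $\eta_1$ and $a_2$ disappear, $\langle\Theta^3\rangle\le C$, and $\langle\eta_1^2\rangle$ equals $\Var(\tr M)$ up to an exponentially small error. We have proved:

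\begin{proposition}\label{expansion}
With $\phi=\frac\Delta4\,(t_1^2-\E_qt_1^2)$, the signed measure $P_r-(1-\phi)\,q$ has total variation at most $C\alpha^{3/2}$.
\end{proposition}

Since $\E_qt_1^2\le8\alpha/3$, the upper bound of Theorem \ref{T1} follows.

\subsection{Four matrices and the lower bound}

We must exclude that some other potential, possibly varying on the scale of the level spacing or below, imitates $\phi$. We use an identity that holds for every potential. For a Lipschitz function $f$ with $f(0)=0$, let
\[
T_fA=A+f(A)/r .
\]
On $\{\|A\|\le\delta\}$, the density of any matrix model relative to $q$ is a product $h(A)=\prod_ih_0(x_i)$ over the eigenvalues $x_i$ of $A$. If $f$ vanishes on $[0,\infty)$ and $g$ vanishes on $(-\infty,0]$, they move different eigenvalues. Therefore
\begin{equation}\label{four}
h(A)\,h(T_{f+g}A)=h(T_fA)\,h(T_gA)
\end{equation}
whenever the four matrices have norm at most $\delta$. The next lemma shows that the four can be typical at the same time.

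\begin{lemma}\label{shift}
For $L,\epsilon>0$ there is a constant $C_{L,\epsilon}$, depending also on $K$, such that
\[
q(T_fA\in\mathcal N)\le C_{L,\epsilon}\,q(\mathcal N)+\epsilon+C/N
\]
for every rotationally invariant set $\mathcal N$, every $r\ge2L$, and every $L$-Lipschitz $f$ with $f(0)=0$.
\end{lemma}

\begin{proof}
Let $\bar q(x)$ be the density of the eigenvalues, which includes the factor $\prod_{i<j}|x_i-x_j|$, and set
\[
j_f(x)=\frac{\bar q(T_fx)}{\bar q(x)}\prod_i\Big(1+\frac{f'(x_i)}r\Big).
\]
A change of variables gives $\E_q[j_f\mathbf 1_{T_fA\in\mathcal N}]\le q(\mathcal N)$, and likewise $\E_qj_{-f}\le1$.

Write $f[x,y]=(f(x)-f(y))/(x-y)$ and $f[x,x]=f'(x)$. If $\|A\|\le2\delta/3$, then $\|T_{\pm f}A\|\le\delta$, and the bound $W''\le2$ gives
\[
j_f\,j_{-f}\ \ge\ \prod_{i\le k}\Big(1-\frac{f[x_i,x_k]^2}{r^2}\Big)\,e^{-NL^2\tr A^2/r^2}\ \ge\ e^{-2L^2-NL^2\tr A^2/r^2}.
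\]
By (\ref{qfacts}) and Markov's inequality, outside a set of probability $\epsilon+C/N$ we have $\|A\|\le2\delta/3$, $N\tr A^2/r^2\le C/\epsilon$ and $j_{-f}\le2/\epsilon$. There $j_f\ge1/C_{L,\epsilon}$, and the claim follows.
\end{proof}

We can now prove the lower bound of Theorem \ref{T1}. Take $f=\min(x,0)$ and $g=\max(x,0)$. Since $r\ge2$, the lemma applies to $f$, $g$ and $f+g$ with $L=1$. Let
\[
y_-=-r^{-1}\tr f(A),\qquad y_+=r^{-1}\tr g(A).
\]
Under $q_G$, the probability that both lie in $[\sqrt\alpha/4,\sqrt\alpha]$ depends only on $r$. It is positive for each $r\ge2$. It tends to one as $r\to\infty$, because $y_\pm/\sqrt\alpha\to4/(3\pi)$ by the semicircle law. The functions $y_\pm$ are $r^{-1/2}$-Lipschitz, so by (\ref{W2}) there is an absolute constant $p_*>0$ with
\[
q\big(y_-,y_+\in[\sqrt\alpha/8,\,2\sqrt\alpha]\big)\ge p_* .
\]

Let $Q$ be any matrix model, and $h$ its density relative to $q$ as above. By Proposition \ref{expansion},
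\[
\E_q|h-1+\phi|\le d:=2\TV(P_r,Q)+C\alpha^{3/2}.
\]
For a large constant $B$, let $\mathcal N$ be the set where $\|A\|>\delta$ or $|h-1+\phi|>Bd$, so that $q(\mathcal N)\le1/B$. Apply Lemma \ref{shift} with $\epsilon=p_*/10$. For $B$ large enough, a union bound produces a matrix $A$ with $y_\pm\in[\sqrt\alpha/8,2\sqrt\alpha]$ and $|t_1|\le B\sqrt\alpha$, for which none of the four matrices in (\ref{four}) lies in $\mathcal N$.

At these four matrices $|\phi|\le C\alpha$ and $|h-1+\phi|\le Bd$. As $d$ is bounded, (\ref{four}) implies
\[
\big|\phi(A)+\phi(T_{f+g}A)-\phi(T_fA)-\phi(T_gA)\big|\le C(d+\alpha^2).
\]
The left side equals $\frac12|\Delta|\,y_-y_+\ge|\Delta|\alpha/128$. Hence $\TV(P_r,Q)\ge c|\Delta|\alpha-C\alpha^{3/2}$, and Theorem \ref{T1} is proved. \qed

\subsection{Submatrices of macroscopic size}\label{macro}

We turn to Theorem \ref{T2}, for which the whole double-trace term is needed. Now $\alpha\in(0,\alpha_0]$ is fixed, $r=\lfloor\alpha N\rfloor$, and $N\to\infty$. We pass to subsequences freely. In particular we assume that the coefficients of $W$ and the $\kappa_{jk}$ converge, and we call the limits $W_\infty$ and $\bar\kappa_{jk}$.

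Two standard facts are used. First, the spectral law of $A$ converges in probability to the free compression $\nu$ of $\mu$, whose R-transform is $\omega\mapsto R(\alpha\omega)$, with $R$ the R-transform of $\mu$ \cite{NS,CS}. By (\ref{W2}) the same holds under $q$. So $\nu$ is the equilibrium measure of $W_\infty/\alpha$, and it is supported in $[-\delta/2,\delta/2]$, away from the walls.

Second, for an analytic uniformly convex potential such an equilibrium measure is supported on one interval $[z-2\gamma,z+2\gamma]$. Its density is a positive analytic function times that of the semicircle law $\mathrm{sc}$ on this interval, and there
\begin{equation}\label{equil}
\frac{W_\infty'(x)}{2\alpha}=\mathrm{p.v.}\!\int\frac{\nu(dy)}{x-y}
\end{equation}
\cite{Jo,De}. Since $\nu$ has mean zero, the origin is interior to the interval. For a function $f$ we write $\hat f_j=\int jx^{j-1}f\,d\nu$.

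\paragraph{The kernel $\bar\kappa$ is symmetric.}
For a polynomial $f$, let $\partial_f$ be the derivative along the vector field $A\mapsto f(A)$, whose divergence is $\dv f=\sum_{i\le k}f[x_i,x_k]$. Let $\Phi$ be the right side of (\ref{score}) without its error term, and put
\[
\sigma_f=-\partial_f\log\rho_\Lambda-\dv f,\qquad G_f=\tr(\Phi f(A))-\dv f .
\]
In this paragraph constants may depend on the polynomials. We have $\sigma_f-G_f=O(1)$, and integration by parts gives $\langle\sigma_fG\rangle=\langle\partial_fG\rangle$ for smooth $G$.

The choice $G=1$ shows that $\langle G_f\rangle=O(1)$. The choice $G=G_f$, for which $\partial_fG_f=O(N^2)$, shows that $\sigma_f=O(N)$. Therefore $\langle\partial_fG_g\rangle=\langle\sigma_f\sigma_g\rangle+O(N)$, which is symmetric in $f$ and $g$ up to $O(N)$. On the other hand, direct differentiation gives
\[
\partial_fG_g-\partial_gG_f=G_{fg'-gf'}+\sum_{j,k}(\kappa_{jk}-\kappa_{kj})\,\partial_f\xi_j\,\partial_g\xi_k .
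\]
Averaging and dividing by $r^2$, we find in the limit $\sum(\bar\kappa_{jk}-\bar\kappa_{kj})\hat f_j\hat g_k=0$ for all polynomials $f,g$. Thus the analytic function $\sum(\bar\kappa_{jk}-\bar\kappa_{kj})\,jk\,x^{j-1}y^{k-1}$ vanishes on a square, and $\bar\kappa$ is symmetric.

\paragraph{The density is a continuous function of the traces.}
Let $\mathsf X$ be the separable Banach space of sequences with norm $\|y\|=\sum_{j\ge1}|y_j|(4\delta)^{-j}$. By (\ref{conc}), (\ref{W2}) and the variance bound, $\xi_j$ has $L^2$ norm at most $C(2\delta)^j$ under both $\rho$ and $q$. So $\xi=(\xi_j)$ is tight in $\mathsf X$ under both laws.

Write $a\cdot y=\sum a_ky_k$ and $\bar\kappa(y)=\frac12\sum\bar\kappa_{jk}y_jy_k$. By (\ref{score}), the symmetry of $\bar\kappa$ and dominated convergence,
\[
\nabla\log\frac{\rho_\Lambda}{q\,e^{-a\cdot\xi-\bar\kappa(\xi)}}=o(1).
\]
On $\{\|A\|\le\delta\}$ the Hessian of the exponent has norm at most $C(\|a\|+r)$. This is below $N/8$ with probability tending to one. Applying (\ref{LC}) and averaging over $\Lambda$ gives
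\begin{equation}\label{Psi}
\TV\big(\rho,\ q\,\Psi_N(\xi)\big)\to0,\qquad \Psi_N(y)=e^{-\bar\kappa(y)}\Big\langle\frac{e^{-a\cdot y}}{Z_N(a)}\Big\rangle,\qquad Z_N(a)=\E_qe^{-a\cdot\xi-\bar\kappa(\xi)} .
\end{equation}

By Jensen's inequality $Z_N(a)\ge e^{-C(1+\|a\|)}$. Since $\|a\|$ is sub-Gaussian, the $\Psi_N$ are uniformly bounded and uniformly Lipschitz on bounded sets. Along a subsequence they converge, uniformly on compact sets, to a function $\Psi$ that is Lipschitz on bounded sets.

This limit is not identically zero, by (\ref{Psi}) and tightness under $\rho$. By the Cauchy--Schwarz inequality, $\widetilde\Psi=e^{\bar\kappa}\Psi$ satisfies $\widetilde\Psi(y')^2\le\widetilde\Psi(y)\widetilde\Psi(2y'-y)$. Hence $\Psi$ is positive everywhere.

\paragraph{A single-trace law forces $\log\Psi$ to be affine.}
Suppose that $\cD(r)\to0$. Then there are product functions $h_N$ with $h_N-\Psi(\xi)\to0$ in $q$-probability. By Lemma \ref{shift}, the same holds at $T_fA$ for every fixed Lipschitz $f$ with $f(0)=0$. Also, by Taylor's formula, $\xi(T_fA)-\xi(A)\to\hat f$ in $\mathsf X$ in probability.

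Take a subsequence along which the law of $\xi$ under $q$ converges, and fix a point $y_0$ in the support of the limit. Passing to the limit in (\ref{four}) and using the continuity of $\Psi$,
\[
\Psi(y_0)\,\Psi(y_0+\hat f+\hat g)=\Psi(y_0+\hat f)\,\Psi(y_0+\hat g)
\]
for all Lipschitz $f$ vanishing on $[0,\infty)$ and $g$ vanishing on $(-\infty,0]$.

The vectors $\hat f$ form a dense subspace of $\mathsf X$. Indeed, a continuous linear functional on $\mathsf X$ is given by a series $\varphi=\sum_{j\ge1}\varphi_jx^j$ that converges for $|x|<4\delta$, and its value at $\hat f$ is $\int\varphi'f\,d\nu$. If this vanishes for all our $f$, then $\varphi'$ vanishes on an interval, so $\varphi=0$. The same applies to the $\hat g$.

Consequently $y\mapsto\log\Psi(y_0+y)-\log\Psi(y_0)$ is additive and continuous, hence linear. This means that $\Psi(\xi)\propto e^{\tr\varphi(A)}$ for one such series $\varphi$.

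Finally, $\E_q|\Psi_N(\xi)-\Psi(\xi)|\to0$. On compact sets the convergence is uniform. Outside a large compact set, the contribution of $\Psi_N$ is small by (\ref{Psi}) and tightness, and that of $\Psi$ is small because $\E_q\Psi(\xi)^2$ is bounded. We have shown that an arbitrary potential can be replaced by an analytic one:

\begin{proposition}\label{smooth}
If $\cD(\lfloor\alpha N\rfloor)\to0$, then every subsequence has a further subsequence along which $\TV(P_r,q')\to0$, where $q'\propto q\,e^{\tr\varphi(A)}$ and $\varphi$ is a fixed function analytic for $|x|<4\delta$.
\end{proposition}

\subsection{Two traces and the free Meixner laws}

Under $q'$ the fluctuations of traces depend only on the support of $\nu$. We recall the argument of \cite{Jo}, because our potential $W-2\varphi/N$ depends on $N$. For smooth $f$ compactly supported in $(-\delta,\delta)$, let $\sigma'_f=-\partial_f\log q'-\dv f$. Integration by parts gives, for smooth $\psi$,
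\[
\Cov_{q'}\big(\tr\psi(A),\,\sigma'_f/r\big)\to\int\psi'f\,d\nu .
\]
Put $\Xi f=W_\infty'f/(2\alpha)-\int f[\,\cdot\,,y]\,\nu(dy)$. Since the spectral law tends to $\nu$, the squared gradient of $\sigma'_f/r-\tr(\Xi f)(A)$ has mean $o(r)$. The variance of this difference therefore tends to zero. For the same reason only the values of $\Xi f$ on the support of $\nu$ matter, and there, by (\ref{equil}),
\[
\Xi f(x)=\mathrm{p.v.}\!\int\frac{f(y)\,\nu(dy)}{x-y}.
\]
Choose $f\,d\nu=(x-z)^{i-1}d\,\mathrm{sc}$ with $i=1,2$. Then $\Xi f=(x-z)^i/(2\gamma^2)+\text{const}$, so that
\[
\Cov_{q'}\big(\tr\psi(A),\,\tr(A-z)^i\big)\to2\gamma^2\int\psi'(x)\,(x-z)^{i-1}\,d\,\mathrm{sc}.
\]
The limits $C_{jk}$ of $\Cov(\tr A^j,\tr A^k)$ are thus
\begin{equation}\label{cov}
C_{11}=2\gamma^2,\qquad C_{12}=4z\gamma^2,\qquad C_{22}=4\gamma^4+8z^2\gamma^2 .
\end{equation}
The centered fourth moments of these traces are bounded under both $q'$ and $P_r$. So in the situation of Proposition \ref{smooth}, (\ref{cov}) holds for $P_r$ as well.

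There is a second way to look at the same covariances. Expand the traces into matrix elements. By invariance, the mean of a product of elements depends only on which indices coincide. Under the original law, $\Cov(\tr A^j,\tr A^k)$ is therefore a polynomial in $r/N$ of degree at most $j+k$. By (H) it is bounded uniformly in $r\le N$, so its coefficients are bounded.

Fix a subsequence along which these polynomials converge for $j,k\le2$, and only then apply Proposition \ref{smooth} at each of the values of $\alpha$ in Theorem \ref{T2}. We obtain polynomials $C_{jk}(\alpha)$, of degree at most $j+k$, that satisfy (\ref{cov}) at infinitely many $\alpha\in(0,\alpha_0]$.

Next we express $z$ and $\gamma$ through $R$. The function $R(\omega)=\omega+O(\omega^2)$ is analytic in a disc depending only on $K$. So $\omega^2R'(\omega)=s^2$ has an analytic solution $\omega(s)=s+O(s^2)$ for $|s|<2\sqrt{\alpha_0}$. If $S$ is the Stieltjes transform of $\nu$, then for large $x$
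\[
x=\frac\alpha\omega+R(\omega),\qquad \omega=\alpha S(x).
\]
As $x$ decreases from $+\infty$ to the right edge, $\omega$ increases from $0$, and the relation persists by analytic continuation. The first critical point of the right side is $\omega(\sqrt\alpha)$. It cannot be reached while $S'$ is finite, and it must be reached at the square-root edge, where $S'$ diverges. The left edge is similar. Hence
\[
z\pm2\gamma=e(\pm\sqrt\alpha),\qquad e(s)=\frac{s^2}{\omega(s)}+R(\omega(s))=2s+O(s^2).
\]
Thus $z$ and $\gamma^2$ are analytic in $\alpha$ for $|\alpha|<4\alpha_0$, with $z(0)=0$ and $\gamma^2=\alpha+O(\alpha^2)$. It follows that (\ref{cov}) holds identically in $\alpha$.

The first relation in (\ref{cov}) now gives $\gamma^2=\alpha+b_2\alpha^2$, a polynomial with simple zeros. The second shows that $z$ is rational. The third shows that $z^2\gamma^2$ is a polynomial of degree at most four. So $z$ has no poles and has degree at most one, that is, $z=b_1\alpha$.

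The right edge $b_1\alpha+2\gamma$ is a critical value of $\alpha/\omega+R(\omega)$, so its derivative in $\alpha$ is $1/\omega$. At $\omega=\omega(\sqrt\alpha)$ we get
\[
\frac1\omega=b_1+\frac{1+2b_2\alpha}\gamma,\qquad R(\omega)=b_1\alpha+2\gamma-\frac\alpha\omega=\frac\alpha\gamma .
\]
Multiplying the two,
\[
\frac{R}{\omega}=b_1R+\frac{\alpha+2b_2\alpha^2}{\gamma^2}=1+b_1R+b_2R^2 .
\]
This is (\ref{Meixner}) on an interval of values of $\omega$, hence identically. Theorem \ref{T2} is proved. \qed

\subsection{Applications}

\emph{Quenched spectrum.} Here $\tr M$ does not fluctuate, and
\[
\Delta=\Delta_0=\frac1N\sum_i(\lambda_i^2-m_3\lambda_i-1)^2 .
\]
This vanishes only when $M$ has two distinct eigenvalues. In that case $A$ is exactly a Jacobi matrix model, as long as $r$ exceeds neither multiplicity. If the spectra are bounded and their limiting law has at least three points in its support, Theorem \ref{T1} gives $\cD(r)\asymp r/N$ for large $N$, from $r=2$ up to a small multiple of $N$.

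\emph{Gaussian and Wishart ensembles.} Their submatrices belong to the same families, so $\cD=0$ whenever a density exists. In agreement with this, $\Delta_0\to1$ and $\Var(\tr M)\to2$: the fluctuations of the annealed spectrum cancel the quenched term in (\ref{Delta}). A quenched semicircular spectrum has $\Delta\to1$ instead. The condition in Theorem \ref{T2} is therefore necessary but not sufficient.

\emph{The quartic model.} Take the weight $e^{-\frac N2\tr V(M)}$ with $V=x^2/2+gx^4/4$ and $g>0$, the non-Gaussian example of \cite{FK}. Let $y\in(0,1)$ solve $3gy^2+y=1$. Before normalization, the second and fourth moments tend to $y(4-y)/3$ and $y^2(3-y)$ \cite{BIPZ}, and $\Var(\tr M)\to2y$ \cite{Jo}. After normalization,
\[
\Delta\ \to\ \frac{9(3-y)}{(4-y)^2}-1-\frac3{4-y}=-\Big(\frac{1-y}{4-y}\Big)^2<0 .
\]
Annealing now overcompensates the quenched term. For every $g>0$ we again have $\cD(r)\asymp r/N$ for large $N$, from $r=2$ up to a small multiple of $N$.

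\emph{Polynomial potentials.} Solving (\ref{Meixner}) for the Stieltjes transform shows that a normalized equilibrium measure can be free Meixner only if, on its support,
\[
V'(x)=\frac{(1+2b_2)x+b_1}{1+b_1x+b_2x^2}.
\]
No polynomial of degree greater than two has this property. For every uniformly convex polynomial potential other than a quadratic one, Theorem \ref{T2} thus shows that $\cD(\lfloor\alpha N\rfloor)$ does not tend to zero, for all but finitely many $\alpha\le\alpha_0$.

\section{Conclusions}

Under hypothesis (H), the single-trace form proposed in \cite{FK} for finite submatrices holds in total variation for all $r=o(N)$, once the potential is corrected. The first term that no potential can absorb is the square of the centered trace, with coefficient $-\Delta/4$. This coefficient distinguishes quenched from annealed spectra already in typical samples. A single-trace law can persist at infinitely many small ratios $r/N$ only for a free Meixner spectrum.

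Our proofs concern real symmetric matrices and small values of $r/N$. They do not address the exponentially rare tails in which eigenvalues detach from the bulk, which total variation does not see.

\begin{thebibliography}{99}\small
\bibitem{FK} L. Foini and J. Kurchan, \emph{Annealed averages in spin and matrix models}, arXiv:2104.04363.
\bibitem{AGZ} G. Anderson, A. Guionnet and O. Zeitouni, \emph{An Introduction to Random Matrices}, Cambridge University Press (2010).
\bibitem{BB} M. Bo\.zejko and W. Bryc, \emph{On a class of free L\'evy laws related to a regression problem}, J. Funct. Anal. 236, 59 (2006).
\bibitem{GM} A. Guionnet and M. Ma\"ida, \emph{A Fourier view on the R-transform and related asymptotics of spherical integrals}, J. Funct. Anal. 222, 435 (2005).
\bibitem{HK} J. Husson and J. Ko, \emph{Spherical integrals of sublinear rank}, arXiv:2208.03642.
\bibitem{Cu} C. Cuenca, \emph{Universal behavior of the corners of orbital beta processes}, arXiv:1807.06134.
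\bibitem{MM} E. Meckes and M. Meckes, \emph{Random matrices with prescribed eigenvalues and expectation values for random quantum states}, arXiv:1711.02710.
\bibitem{JL} T. Jiang and D. Li, \emph{Approximation of rectangular beta-Laguerre ensembles and large deviations}, J. Theoret. Probab. 28, 804 (2015).
\bibitem{BDER} S. Bubeck, J. Ding, R. Eldan and M. R\'acz, \emph{Testing for high-dimensional geometry in random graphs}, Random Struct. Alg. 49, 503 (2016).
\bibitem{CW} D. Ch\'etelat and M. Wells, \emph{The middle-scale asymptotics of Wishart matrices}, arXiv:1705.03510.
\bibitem{BZ} E. Br\'ezin and J. Zinn-Justin, \emph{Renormalization group approach to matrix models}, Phys. Lett. B 288, 54 (1992).
\bibitem{HINS} S. Higuchi, C. Itoi, S. Nishigaki and N. Sakai, \emph{Renormalization group flow in one- and two-matrix models}, Nucl. Phys. B 434, 283 (1995).
\bibitem{FG} A. Figalli and A. Guionnet, \emph{Universality in several-matrix models via approximate transport maps}, arXiv:1407.2759.
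\bibitem{CGM} B. Collins, A. Guionnet and E. Maurel-Segala, \emph{Asymptotics of unitary and orthogonal matrix integrals}, Adv. Math. 222, 172 (2009).
\bibitem{GS} A. Guionnet and D. Shlyakhtenko, \emph{Free monotone transport}, Invent. Math. 197, 613 (2014).
\bibitem{Je} D. Jekel, \emph{Conditional expectation, entropy, and transport for convex Gibbs laws in free probability}, arXiv:1906.10051.
\bibitem{ST} D. Shlyakhtenko and T. Tao, with an appendix by D. Jekel, \emph{Fractional free convolution powers}, arXiv:2009.01882.
\bibitem{Jo} K. Johansson, \emph{On fluctuations of eigenvalues of random Hermitian matrices}, Duke Math. J. 91, 151 (1998).
\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer (2014).
\bibitem{NS} A. Nica and R. Speicher, \emph{Lectures on the Combinatorics of Free Probability}, Cambridge University Press (2006), Lecture 14.
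\bibitem{CS} B. Collins and P. \'Sniady, \emph{Integration with respect to the Haar measure on unitary, orthogonal and symplectic group}, Commun. Math. Phys. 264, 773 (2006).
\bibitem{De} P. Deift, \emph{Orthogonal Polynomials and Random Matrices: A Riemann--Hilbert Approach}, Courant Lecture Notes 3 (1999), Chapter 6.
\bibitem{BIPZ} E. Br\'ezin, C. Itzykson, G. Parisi and J.-B. Zuber, \emph{Planar diagrams}, Commun. Math. Phys. 59, 35 (1978).
\end{thebibliography}

\end{document}
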